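# Learning Mixtures of Centred Gaussians with Few Extreme Directions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2000 Agakov showed that a product of disk-shaped Gaussian experts with a common centre is a probabilistic model for minor component analysis, and proposed mixtures of such products as density models. We ask whether these mixtures can be learned efficiently when they have many components.

We consider mixtures of $k$ zero-mean Gaussians in $\mathbb R^d$ in which each covariance has at most $m$ eigenvalues above $1$ and at most $m$ below $1/K$. These extreme eigenvalues may lie anywhere in $[1/\kappa,\kappa]$. The covariances are otherwise arbitrary and unknown. We prove that every such mixture can be learned to total variation distance $\varepsilon$ in time
$$\exp\big(\mathrm{poly}(K,m,\log(dk/\varepsilon))\big)\cdot\mathrm{poly}(\log\kappa).$$
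No separation between components and no lower bound on their weights is needed. The estimate is an explicit density, though not itself a Gaussian mixture.

For polylogarithmic $K$ and $m$ the time is quasi-polynomial, while the earlier bounds known to us for this class are at least exponential in $k$. As a special case we learn mixed linear regression in quasi-polynomial time when each component has its own unknown, centred, well-conditioned Gaussian covariates.

# Chapter 1. Background

## 1.1 Introduction

A product of experts (Hinton, 1999) describes data that satisfy several constraints at once. A mixture describes data that come from one of several sources. Agakov (2000, §§1.5.5, 5.4–5.5) suggested combining the two, so that each source has its own Gaussian constraints. For a single product he solved the maximum-likelihood problem by an eigenvalue decomposition. Learning the mixture was left for future work.

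There is now good reason to expect difficulty. A constrained Gaussian is thin in one direction, and mixtures of parallel thin Gaussians with different means are the standard hard instances of mixture learning (Diakonikolas, Kane and Stewart, 2017; Bruna et al., 2021). However, Agakov's experts share a centre. We show that a common centre removes this obstacle whenever each component has few extreme directions, however thin or long they are.

## 1.2 Structure of the Paper

The rest of this chapter defines the model and states the main theorem. Chapter 2 describes how the extreme directions are recovered, and Chapter 3 turns them into a density estimate. Chapter 4 discusses earlier work and limitations. Appendix A contains three general tools, and Appendices B and C contain the proofs for Chapters 2 and 3.

## 1.3 Mixtures of Products of Gaussians

For $K,m\ge1$ and $\kappa\ge3$, let $\mathcal C(K,m,\kappa)$ be the set of symmetric $d\times d$ matrices whose eigenvalues lie in $[1/\kappa,\kappa]$, with at most $m$ of them above $1$ and at most $m$ below $1/K$. We call the corresponding directions *long* and *thin*. The data density is
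$$p=\sum_{j=1}^k\pi_j\,N(0,C_j),\qquad C_j\in\mathcal C(K,m,\kappa).\tag{1.1}$$

With $W\in\mathbb R^{d\times m}$ and $1\le\beta\le K$, the class contains, for suitable $\kappa$:

- products of $m$ constrained Gaussians, $C^{-1}=\beta I+WW^T$ (Agakov, 2000; Williams and Agakov, 2002);
- products of $m$ one-factor principal component analysers, $C^{-1}=\beta I-WW^T\succ0$;
- factor analysers, $C=\Psi+WW^T$ with $I/K\preceq\Psi\preceq I$.

The term $\beta I$ may be replaced by any matrix between $I$ and $KI$. This matrix may differ between components, and components of different types may occur in one mixture.

**Theorem 1.** *There is a randomized algorithm which, given $k,K,m,\kappa,\varepsilon$ and independent samples from a mixture (1.1), returns an explicit probability density $\hat p$ such that $d_{TV}(p,\hat p)\le\varepsilon$ with probability at least $0.9$. Its sample size, its running time and the time needed to evaluate $\hat p$ are at most*
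$$\exp\big(\mathrm{poly}(K,m,\log(dk/\varepsilon))\big)\cdot\mathrm{poly}(\log\kappa).$$

## 1.4 Useful Notations

Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The relation $G\approx_\Gamma C$ means $C/\Gamma\preceq G\preceq\Gamma C$.

Given $\alpha\in(0,1)$, a component is *heavy* if $\pi_j\ge\alpha$. An even integer $\ell$ is *admissible* if
$$\ell\ge\ell_0+K+m+\log(dk\kappa/\alpha),$$
where $\ell_0$ is a large absolute constant.

A procedure *guesses* an object if it runs in time $\exp(\mathrm{poly}(\ell))$ and returns such an object with probability at least $\exp(-\mathrm{poly}(\ell))$. A sequence of $\mathrm{poly}(\ell)$ guesses is again a guess. Independent repetition turns a guess into a list that contains the object with high probability. Runs that exceed their time bound are abandoned.

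We count arithmetic operations and describe convex programs as solved exactly. The inequalities we use about their solutions tolerate errors of size $\exp(-\mathrm{poly}(\ell))$, so standard approximate solvers suffice.

# Chapter 2. Recovering the Extreme Directions

In this chapter we estimate every heavy covariance up to a moderate factor in all directions.

## 2.1 Motivation

The Fourier transform of (1.1) is a sum of positive terms:
$$\mathbb E\cos(s\,v\cdot x)=\sum_j\pi_j\exp(-s^2v^TC_jv/2).\tag{2.1}$$
If $v$ is thin for one heavy component, the other components cannot cancel its contribution. Thus a thin direction is easy to recognize. The difficulty is to find it, because the sphere has exponentially many directions and even the span of the thin ones may have dimension $km$.

## 2.2 A Single Thin Direction

**Proposition 2.** *Let $\ell$ be admissible for (1.1). There is a procedure with the following property. For every fixed unit vector $v$ with $v^TC_jv\le\ell^{-4}$ for some heavy $j$, it guesses a unit vector $u$ with $(u\cdot v)^2\ge c/\sqrt m$, where $c>0$ is absolute.*

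The proof, in Appendix B.1, has three steps.

1. We split the sample into groups on which $\cos(s\,v\cdot x)$ is close to a low-degree polynomial in $v$. By (2.1), some group still detects $v$. The groups are chosen from noisy copies of the data, so each point retains Gaussian randomness that is independent of the grouping.
2. We relax the search for $v$ to a semidefinite program. The retained randomness forces every feasible solution to put weight on the thin subspace of some single component. Hence every feasible moment tensor has a large norm.
3. The feasible tensor of least norm must then correlate with $v$, and random contractions extract a vector from it.

The correlation obtained is small, but it does not depend on $k$, $d$ or $\alpha$.

## 2.3 Multiple Extreme Directions

We amplify this correlation by multiplying the data density by a further expert. Given a unit vector $u$, accept $x$ with probability $\exp(-(u\cdot x)^2/2)$ and return $Tx$, where $T=(I+uu^T)^{1/2}$. The result is again a centred Gaussian mixture. Each precision matrix $P$ changes by
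$$P-I\;\longmapsto\;T^{-1}(P-I)T^{-1}.\tag{2.2}$$
A component becomes less thin whenever $u$ correlates with one of its thin directions. In Appendix B.2 we iterate this step, after treating the long directions as variations of the mean.

**Proposition 3.** *Let $\ell$ be admissible for (1.1). There is a procedure which, for each fixed heavy $j$, guesses a matrix $G\approx_{\mathrm{poly}(\ell)}C_j$.*

Here $\ell$ still contains $\log\kappa$. In Appendix B.3 we remove it from the exponent by adding noise to the data and lowering the noise level gradually.

**Theorem 4.** *Let $\ell=K+m+\log(dk/\alpha)$. From samples of (1.1), in time $\exp(\mathrm{poly}(\ell))\,\mathrm{poly}(\log\kappa)$, one can compute a list of positive definite matrices with the following property. With probability at least $0.99$, every heavy component has a listed matrix $G\approx_\Gamma C_j$. Here $\Gamma=\mathrm{poly}(\ell)$ is known and does not depend on $\kappa$.*

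## 2.4 Summary

A common centre makes every very thin direction of a heavy component visible at moderate frequencies. A weak estimate of that direction suffices, because multiplication by an expert converts it into a definite reduction of thinness.

# Chapter 3. Estimating the Density

In this chapter we pass from Theorem 4 to Theorem 1 and give an application to regression.

## 3.1 Motivation

Two Gaussians whose covariances agree within a factor of two may be almost disjoint in high dimension. The list of Theorem 4 therefore needs refining. It is enough to reach a relative Frobenius error of $\mathrm{poly}(\ell)$, since a low-degree polynomial can correct an error of that size.

## 3.2 Maximum-Likelihood Estimation

In Appendix C.1 we compute such a refined list $\mathcal G$. For $G\in\mathcal G$, let $h_G(x)$ be the vector of orthonormal Hermite polynomials of $G^{-1/2}x$ up to a suitable degree. We fit the family
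$$q_X(x)=\sum_{G\in\mathcal G}N(x;0,G)\,h_G(x)^TX_Gh_G(x),\qquad X_G\succeq0,\quad\sum_G\operatorname{tr}X_G=1.\tag{3.1}$$
Every member is a probability density, and the log-likelihood is concave in $X$. Appendix C.2 shows that some member is close to $p$. Appendix C.3 shows that maximizing the likelihood finds one, which proves Theorem 1.

## 3.3 Mixed Linear Regression

Suppose that, with probability $\pi_j$,
$$x\sim N(0,\Sigma_j),\qquad y=\theta_j\cdot x+\sigma_j\xi,\qquad\xi\sim N(0,1),$$
where $\xi$ is independent of $x$ and $|\theta_j|\le R$, with $R\ge3$. The matrices $I/K\preceq\Sigma_j\preceq I$ are unknown and may all differ.

**Corollary 5.**

*(a) If all $\sigma_j\in[1/R,R]$, the law of $(x,y)$ can be learned to total variation distance $\varepsilon$ in time $\exp(\mathrm{poly}(K,\log(dk/\varepsilon)))\,\mathrm{poly}(\log R)$.*

*(b) If all $\sigma_j=0$ and all $\pi_j\ge\alpha$, a finite set within Hausdorff distance $\delta<1$ of $\{\theta_1,\dots,\theta_k\}$ can be found in time $\exp(\mathrm{poly}(K,\log(d/\alpha)))\,\mathrm{poly}(\log(R/\delta))$.*

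*Both algorithms succeed with probability at least $0.9$.*

The derivation is in Appendix C.4.

## 3.4 Summary

Once the extreme directions are known, the remaining problem is convex. Overlapping components never have to be told apart.

# Chapter 4. Conclusions

## 4.1 Goals and Results

Our goal was to decide whether the mixtures proposed by Agakov can be learned without a cost exponential in the number of components. Theorem 1 shows that they can when the centre is common and $K$ and $m$ are polylogarithmic. It also allows unequal and anisotropic noise, and arbitrarily sharp constraints.

## 4.2 This Work in the Context of Previous Studies

**General mixtures.** Moitra and Valiant (2010) and Bakshi et al. (2022) learn arbitrary Gaussian mixtures with an exponent of $d$ that grows with $k$. Chen, Kontonis and Shah (2024) obtain $d^{\mathrm{poly}(k/\varepsilon)}$ for well-conditioned components with bounded parameters and possibly different means.

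**Centred mixtures.** The closest work is Anderson et al. (2024). They cluster well-separated centred Gaussians in time $\mathrm{poly}(d)f(1/\pi_{\min})$, with $f$ triply exponential. Their theorem allows any $m$ and is polynomial in $d$. Ours restricts $K$ and $m$, but needs no separation and is quasi-polynomial in $k$.

**Hyperplanes and regressions.** With a common spherical background, Chen, Li and Song (2020) obtained subexponential time and Diakonikolas and Kane (2020) quasi-polynomial time. Diakonikolas and Kane (2024) reached polynomial time for regression at a constant noise level. A recent preprint (arXiv:2612.50967) announces polynomial time for mixed regression, to our knowledge also with one covariate law for all components. For component-specific covariances, the algorithm of Li and Liang (2018) is exponential in $k$. Corollary 5 makes this dependence quasi-polynomial.

**Methods.** Several ingredients come from earlier work.

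- The Fourier transform was used to detect small variances by Chen, Li and Song (2020).
- Least-norm pseudo-distributions were used by Karmalkar, Klivans and Kothari (2019) and by Raghavendra and Yau (2020).
- Lemma A.1 is standard. Lemma A.2 is a variant of list-decodable mean estimation (Kothari, Steinhardt and Steurer, 2018), using pair differences as in Diakonikolas et al. (2022).
- Lemma A.3 is related to the rounding of Barak, Kelner and Steurer (2015).
- Gaussian reweighting appears in Brubaker and Vempala (2008), and warm starts across noise levels in Gatmiry, Kelner and Lee (2024).
- Family (3.1) is a positive semidefinite model in the sense of Rudi and Ciliberto (2021). The midpoint comparison in Appendix C.3 is classical for convex density classes.

The main new step is Proposition 2, together with its amplification to Theorem 4.

## 4.3 Assumptions and Limitations

The common centre is essential. With different means, even $K=m=1$ includes the parallel-pancake mixtures. These have a $d^{\Omega(k)}$ statistical query lower bound (Diakonikolas, Kane and Stewart, 2017), and worst-case lattice problems have a quantum reduction to learning them (Bruna et al., 2021).

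Our bound gives no improvement when $m$ is comparable to $d$, so it does not settle the problem for all centred mixtures. The polynomial in the exponent is large, and the algorithm is not intended for practical use.

## 4.4 Future Work

It would be interesting to remove $K$ from the exponent, and to return a mixture of $k$ Gaussians in place of a density of the form (3.1).

# Appendix A. The Fundamentals

## A.1 Basic Definitions

Fix an integer $t\ge2$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2t$ in $v\in\mathbb R^N$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}f^2\ge0,\qquad\tilde{\mathbb E}\big[(|v|^2-1)f\big]=0$$
whenever the degrees permit. Evaluation at a unit vector is an example. These functionals form the feasible set of a semidefinite program of size $(N+1)^{O(t)}$. They satisfy the Cauchy–Schwarz inequality and give every monomial a value in $[-1,1]$.

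They respect three kinds of polynomial inequality, each of which has a sum-of-squares certificate:

- inequalities of degree at most $2t$ in one linear form, valid on $\mathbb R$;
- homogeneous inequalities of degree $2t$ in two linear forms, valid on $\mathbb R^2$;
- inequalities of degree at most $t$ in $b=|\Pi v|^2$, valid on $[0,1]$, where $\Pi$ is an orthogonal projection.

The last follows from the Markov–Lukács theorem, since $b$ and $1-b$ are sums of squares on the sphere.

For vectors $y_a$ indexed by $S\subseteq\{1,\dots,n\}$, put
$$\mathcal N_S(y)=\max_{\tilde{\mathbb E}}\Big(\frac1n\sum_{a\in S}\tilde{\mathbb E}(v\cdot y_a)^{2t}\Big)^{1/2t}.$$
This quantity increases with $S$, and the inequalities above give
$$\mathcal N_S(y)\le\max_a|y_a|,\qquad\mathcal N_S(y+y')\le2\max\{\mathcal N_S(y),\mathcal N_S(y')\}.\tag{A.1}$$
From $w^{2r}\le\frac rtw^{2t}+1-\frac rt$ we also get
$$\mathcal N_S(y)\le B\quad\Longrightarrow\quad\frac1n\sum_{a\in S}\tilde{\mathbb E}(v\cdot y_a)^{2r}\le B^{2r}\quad(0\le r\le t).\tag{A.2}$$

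We use two further elementary facts. If $X$ is the point of least Euclidean norm in a closed convex set, then
$$\langle X,Y\rangle\ge\langle X,X\rangle\quad\text{for every $Y$ in the set.}\tag{A.3}$$
By the triangle inequality,
$$\|U-\hat U\|\le\delta\quad\Longrightarrow\quad I+UU^T\approx_{(1+\delta)^2}I+\hat U\hat U^T.\tag{A.4}$$

## A.2 Moments of Gaussian Samples

**Lemma A.1.** *Let $y_1,\dots,y_n\in\mathbb R^d$ be independent centred Gaussians with covariances at most $I$. Let $n\ge(dt)^{c_0t}$ for a large constant $c_0$. Each of the following holds with probability at least $1-e^{-t}$.*

*(a) $\mathcal N_S(y)\le2\sqrt t$ for every $S$.*

*(b) If the covariances are equal, every pseudo-expectation in a matrix variable $A\in\mathbb R^{d\times d}$ satisfies*
$$\frac1{n^2}\sum_{a,b}\tilde{\mathbb E}\langle A,y_ay_a^T-y_by_b^T\rangle^{2t}\le(3t)^{2t}.$$

□ Write $f\sqsubseteq g$ if both $f$ and $g-f$ are sums of squares. This relation is preserved by products.

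For $y\sim N(0,C)$ with $C\preceq I$,
$$\mathbb E(v\cdot y)^{2t}=(2t-1)!!\,(v^TCv)^t\sqsubseteq t^t|v|^{2t}.$$

For an independent copy $y'$, the variable $\langle A,yy^T-y'y'^T\rangle$ has the law of $2g^TMg'$. Here $g,g'$ are independent standard Gaussians and $M=C^{1/2}\frac{A+A^T}2C^{1/2}$. By Wick's formula, $\mathbb E(g^TMg')^{2t}$ is a sum of $((2t-1)!!)^2$ products $\prod_h\|M^{r_h}\|_F^2$ with $\sum_hr_h=t$. Lagrange's identity gives
$$\|M^r\|_F^2\sqsubseteq\|M\|_F^{2r}\sqsubseteq\|A\|_F^{2r}.$$
So the population polynomial in (b) has pseudo-expectation at most $(2t)^{2t}$.

In both cases the empirical polynomial has $(dt)^{O(t)}$ coefficients, each with mean square error $(dt)^{O(t)}/n$. With probability at least $1-e^{-t}$ the absolute errors sum to at most $1$. They then change any pseudo-expectation by at most $1$. ■

## A.3 A List of Means

**Lemma A.2.** *Suppose we are given at most $n$ points $z_a\in\mathbb R^N$ of diameter at most $\Delta$, and numbers $B\ge1$ and $\beta$. Assume $\Delta\ge2$ and $t\ge\log(\Delta/\beta)$. In time $\mathrm{poly}(n,(N+1)^t)$ one can compute a list of at most $n$ points with the following property. If a set $S$ of $\beta n$ indices satisfies*
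$$\frac1{n^2}\sum_{a,b\in S}\tilde{\mathbb E}\big(v\cdot(z_a-z_b)\big)^{2t}\le(2B)^{2t}\quad\text{for all }\tilde{\mathbb E},\tag{A.5}$$
*then some listed point is within $O(B)$ of the mean $\bar z$ of $S$.*

*In particular, if $|S|=\beta n$ and $\mathcal N_S(z-h)\le B$, then some listed point is within $O(B)$ of $h$.*

□ Consider weights $\omega_{ab}\in[0,1]$ on all ordered pairs such that $\sum\omega_{ab}=\beta^2n^2$ and
$$\frac1{n^2}\sum_{a,b}\omega_{ab}\,\tilde{\mathbb E}\big(v\cdot(z_a-z_b)\big)^{2t}\le(2B)^{2t}\quad\text{for all }\tilde{\mathbb E}.$$
They form a convex set with a semidefinite separation oracle, and this set contains the indicator of $S\times S$. Take its element $\omega$ of least norm. Put $d_a=\sum_b\omega_{ab}$, and list the averages $\hat z_a=\sum_b\omega_{ab}z_b/d_a$ with $d_a>0$.

By (A.3) and Cauchy–Schwarz, $\sum_{a,b\in S}\omega_{ab}\ge\beta^4n^2$. Put $\eta=\beta^4/(2\Delta)$ and
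$$J=\Big\{b:\sum_{a\in S}\omega_{ab}\ge\eta n\Big\},\qquad e_a=\sum_{b\notin J}\omega_{ab}.$$
Then $\sum_{a\in S}(d_a-\Delta e_a)\ge\beta^4n^2/2$. Fix $a_0\in S$ with $d_{a_0}-\Delta e_{a_0}\ge\beta^3n/2$.

Let $v$ be a unit vector. Jensen's inequality and (A.5) give $\sum_{a\in S}(v\cdot(z_a-\bar z))^{2t}\le n(2B)^{2t}/\beta$. Writing $z_b-\bar z=(z_b-z_a)+(z_a-\bar z)$, we obtain
$$\eta n\sum_{b\in J}\big(v\cdot(z_b-\bar z)\big)^{2t}\le\sum_{a\in S}\sum_b\omega_{ab}\big(v\cdot(z_b-\bar z)\big)^{2t}\le n^2(4B)^{2t}/\beta.$$
By Hölder's inequality, the indices in $J$ contribute at most $4B(4\Delta/\beta^8)^{1/2t}=O(B)$ to $v\cdot(\hat z_{a_0}-\bar z)$. The other indices contribute at most $\Delta e_{a_0}/d_{a_0}\le1$.

For the last statement, $\mathcal N_S(z-h)\le B$ implies both (A.5) and $|\bar z-h|\le B\beta^{-1/2t}=O(B)$. ■

## A.4 From a Tensor to a Direction

**Lemma A.3.** *Let $X\ne0$ be a tensor of order $r$, and let $v$ be a unit vector with $|\langle X,v^{\otimes r}\rangle|\ge\rho^{-r}\|X\|_F$, where $\rho\ge1$. From $X$ alone, in time polynomial in its size, one can draw a unit vector $u$ such that $|u\cdot v|\ge1/(32\rho)$ with probability at least $\exp(-O(\rho^2r))$.*

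□ View a tensor $Y$ as a matrix whose row index is its first index. Put $Y_0=X$ and $Y_{q+1}=g_q^TY_q$, with independent standard Gaussian vectors $g_q$. Choose $q\in\{0,\dots,r-1\}$ uniformly and return the normalization of $Y_qg$, where $g$ is a new standard Gaussian.

Let $\lambda=8\rho$. Call $Y\neq0$ *aligned* if $\|v^TY\|_F\ge\|Y\|_F/\lambda$. Let $\gamma(Y)\le1$ be the absolute cosine between $Y$ and the tensor power of $v$ of the same order.

Suppose $Y_q$ is not aligned, and write $g_q=\zeta v+g^\perp$. With probability $\exp(-O(\lambda^2))$ we have $\lambda\le\zeta\le2\lambda$. Independently, Markov's inequality and the symmetry of $g^\perp$ show that two things hold together with probability at least $3/8$:

- $\|(g^\perp)^TY_q\|_F\le2\|Y_q\|_F$;
- the contribution of $g^\perp$ to the inner product with the power of $v$ does not oppose that of $\zeta v$.

On these events the norm grows by a factor of at most $4$, and the absolute inner product by a factor of at least $\lambda$. Hence $\gamma(Y_{q+1})\ge2\rho\,\gamma(Y_q)$.

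Since $\gamma(Y_0)\ge\rho^{-r}$, this cannot occur $r$ times in succession. So with probability at least $\exp(-O(\rho^2r))$ some $Y_q$ with $q<r$ is aligned, and we choose it. With probability at least $1/3$ we then have both $|v^TY_qg|\ge\|Y_q\|_F/(2\lambda)$ and $|Y_qg|\le2\|Y_q\|_F$. ■

# Appendix B. Recovery of the Extreme Directions

Write $C_j=C_j^-+U_jU_j^T$, where $C_j^-\preceq I$ is obtained by capping the eigenvalues at $1$. Then $U_j\in\mathbb R^{d\times m}$ and $\|U_j\|^2\le\kappa$. A sample from component $j$ can be represented as
$$x=U_jz+e,\qquad z\sim N(0,I_m),\quad e\sim N(0,C_j^-),\tag{B.1}$$
with $z$ and $e$ independent. We ignore the rounding of set sizes to integers.

## B.1 Proof of Proposition 2

□ Denote the fixed thin vector by $v_*$. Put
$$s=\ell^2,\qquad t=\ell^5,\qquad n=(dt)^{c_1t},$$
with $c_1$ a large constant. Draw samples $x_1,\dots,x_n$, with hidden labels $j_a$. Form $\tilde x_a=x_a+\xi_a$ with independent $\xi_a\sim N(0,I)$. The sampling events below hold together with probability at least $1/2$.

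**Retained randomness.** Let $\Pi_j$ project onto the thin eigenspace of $C_j$, which has dimension at most $m$. Given $j$ and $\tilde x$, the vector $x$ is Gaussian with covariance
$$(I+C_j^{-1})^{-1}\succeq(I-\Pi_j)/(K+1).$$
We may therefore write
$$x_a=\mu_a+g_a,\qquad g_a\sim N\big(0,(I-\Pi_{j_a})/(K+1)\big),\tag{B.2}$$
where, given the label, all these vectors are jointly centred Gaussian and $g_a$ is independent of $(\tilde x_a,\mu_a)$.

The identity $\xi_a=(\tilde x_a-\mu_a)-g_a$ has independent summands, so $\tilde x_a-\mu_a$ has covariance at most $I$. By Lemma A.1(a), the three families $\xi_a$, $\tilde x_a-\mu_a$ and $\tilde x_a-U_{j_a}z_a$ all have $\mathcal N_S=O(\sqrt t)$ for every $S$.

**Grouping.** This step uses only the points $\tilde x_a$. Discard those with $|\tilde x_a|^2>64d\kappa/\alpha$. By Markov's inequality and concentration of counts, at most $\alpha n/16$ points are discarded, and at most $\alpha n/16$ indices have $|z_a|^2>32m/\alpha$.

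All vectors $U_jz$ with $|z|^2\le32m/\alpha$ are covered by
$$H=k\big(3\sqrt{32m\kappa/\alpha}\big)^m=e^{O(\ell^2)}$$
unit balls. Put $\beta=\alpha/(16H)$.

Suppose at least $\alpha n/8$ points remain. Then one of these balls, with centre $h_0$, contains $U_{j_a}z_a$ for a set $S_0$ of $\beta n$ remaining indices. By (A.1), $\mathcal N_{S_0}(\tilde x-h_0)=O(\sqrt t)$. Lemma A.2, applied to the remaining points, therefore lists a point $h$ with $\mathcal N_{S_0}(\tilde x-h)\le B_0$, for a known $B_0=O(\sqrt t)$.

For each listed $h$, search by convex programming for weights $F_a\in[0,1]$ on the remaining points with
$$\sum_aF_a=\beta n,\qquad\frac1n\sum_aF_a\,\tilde{\mathbb E}\big(v\cdot(\tilde x_a-h)\big)^{2t}\le B_0^{2t}\quad\text{for all }\tilde{\mathbb E}.$$
At least one of these programs is feasible. Take any solution and remove the group $S=\{a:F_a\ge\beta/2\}$, recording its centre $h$. This group has at least $\beta n/2$ elements, and $\mathcal N_S(\tilde x-h)\le(2/\beta)^{1/2t}B_0$.

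Repeating gives at most $2/\beta$ groups, which contain all but $\alpha n/4$ of the points. By (A.1), each group satisfies
$$\mathcal N_S(x-h)\le B,\qquad\mathcal N_S(\mu-h)\le B,\qquad B=O(\sqrt t).\tag{B.3}$$

**A polynomial that detects $v_*$.** By (2.1), $\mathbb E\cos(s\,v_*\cdot x)\ge\alpha e^{-1/2}$, so the empirical mean is at least $\alpha/2$. Hence some group satisfies
$$\Big|\frac1n\sum_{a\in S}e^{\mathrm is\,v_*\cdot(x_a-h)}\Big|\ge\frac{\alpha\beta}8.$$
Put $\theta=\alpha\beta/48=e^{-O(\ell^2)}$. After multiplication by some $\psi\in\{\pm1,\pm\mathrm i\}$, the expression inside the modulus has real part at least $4\theta$. We guess the group and $\psi$.

Let $E_r(w)=\sum_{q\le r}w^q/q!$, and define
$$f(v)=\operatorname{Re}\frac\psi n\sum_{a\in S}E_t\big(\mathrm is\,v\cdot(x_a-h)\big).$$
All truncation errors below are bounded by
$$\tau:=\sum_{q>t/2\ \text{or}\ r>t/4}\frac{(sB)^q}{q!}\frac{(s^2/2)^r}{r!}\le2^{-t/4}e^{2sB+s^2}\le e^{-t/10},\tag{B.4}$$
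where we used $sB=O(\ell^{9/2})$. For real $w$ we have $|e^{\mathrm iw}-E_t(\mathrm iw)|\le|w|^{t+1}/(t+1)!$. With (B.3) and Hölder's inequality this gives $f(v_*)\ge4\theta-\tau\ge3\theta$.

So evaluation at $v_*$ belongs to the convex set
$$\mathcal F=\{\tilde{\mathbb E}:\tilde{\mathbb E}f\ge2\theta\}.$$

**Every feasible tensor is large.** Condition on all labels and all $(\tilde x_a,\mu_a)$. This fixes the groups and their centres, while the $g_a$ remain independent with the laws in (B.2). Let $\bar f$ be the conditional mean of $f$.

By (B.3), each coefficient of $f$ has conditional variance at most $(dt)^{O(t)}/n$. Chebyshev's inequality and a union bound over coefficients, groups and phases give $|\tilde{\mathbb E}f-\tilde{\mathbb E}\bar f|\le\theta$ for all $\tilde{\mathbb E}$. Thus $\tilde{\mathbb E}\bar f\ge\theta$ on $\mathcal F$.

Put $w_a=v\cdot(\mu_a-h)$, $b_j=|\Pi_jv|^2$ and $\nu_j=(1-b_j)/(K+1)$. Averaging over $g_a$ gives, on the sphere,
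$$\bar f=\operatorname{Re}\frac\psi n\sum_{a\in S}\ \sum_{q+2r\le t}\frac{(\mathrm isw_a)^q}{q!}\,\frac{(-s^2\nu_{j_a}/2)^r}{r!}.$$
By Cauchy–Schwarz, (A.2) and $\tilde{\mathbb E}\nu_j^{2r}\le1$,
$$\frac1n\sum_{a\in S}\big|\tilde{\mathbb E}\,w_a^q\nu_{j_a}^r\big|\le B^q.$$
The terms with $q>t/2$ or $r>t/4$ therefore contribute at most $\tau$ to $\tilde{\mathbb E}\bar f$. The other terms add up to $\frac1n\sum_{a\in S}R(w_a)D_{j_a}$, where
$$R(w)=\operatorname{Re}\big(\psi E_{t/2}(\mathrm isw)\big),\qquad D_j=E_{t/4}(-s^2\nu_j/2).$$

We have two polynomial inequalities:
$$R(w)^2\le2+2\frac{(sw)^{t+2}}{((t/2+1)!)^2}\qquad(w\in\mathbb R),$$
$$D_j^2\le2(2b_j)^t+2e^{-s^2/(2K+2)}+2\tau^2\qquad(0\le b_j\le1).$$
The second follows from $|D_j|\le e^{-s^2\nu_j/2}+\tau$ by separating the cases $b_j\ge1/2$ and $b_j<1/2$. Pseudo-expectations respect both. The first gives $\frac1n\sum_{a\in S}\tilde{\mathbb E}R(w_a)^2\le4$.

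By Cauchy–Schwarz, every $\tilde{\mathbb E}\in\mathcal F$ thus satisfies
$$\theta\le\tau+2\max_j\Big(2\,\tilde{\mathbb E}(2b_j)^t+2e^{-\ell^3/2}+2\tau^2\Big)^{1/2}.$$
Since $\theta=e^{-O(\ell^2)}$, some $j$ has $\tilde{\mathbb E}(2b_j)^t\ge\theta^2/16\ge e^{-t}$.

For the tensor $X=\tilde{\mathbb E}v^{\otimes2t}$ we have $\tilde{\mathbb E}b_j^t=\langle X,\Pi_j^{\otimes t}\rangle\le m^{t/2}\|X\|_F$. Consequently
$$\|X\|_F\ge(6\sqrt m)^{-t}\quad\text{throughout }\mathcal F.\tag{B.5}$$

**Rounding.** Minimize $\|X\|_F$ over $\mathcal F$. By (A.3) and (B.5), the minimizer satisfies
$$\langle X,v_*^{\otimes2t}\rangle\ge\|X\|_F^2\ge(6\sqrt m)^{-t}\|X\|_F.$$
Apply Lemma A.3 with $r=2t$ and $\rho^2=6\sqrt m$. ■

## B.2 Proof of Proposition 3

□ Let component $1$ be the fixed heavy component.

**Long directions.** Fix a coordinate vector $z_0\in\mathbb R^m$. With probability at least $e^{-O(\ell^2)}$, a sample comes from component $1$ and has $|z-z_0|\le\kappa^{-1/2}$ and $|e|^2\le2d$ in (B.1).

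Take $t=\ell^3$ and a sample large enough for Lemma A.1. Discard points of norm above $\sqrt\kappa+1+\sqrt{2d}$. The samples just described survive, and they satisfy $\mathcal N_S(x-U_1z_0)=O(\sqrt t)$. So Lemma A.2 lists a point within $O(\sqrt t)$ of each column of $U_1$. We guess these points and obtain $\hat U$ with $\|\hat U-U_1\|\le\delta$, where $\delta=O(\ell^2)$ is known.

Put $G_1=(1+\delta)^2(I+\hat U\hat U^T)$ and $K_1=(1+\delta)^2K$. By (A.4), $C_1\preceq G_1$. For every $j$, the matrix $C_j-G_1$ has at most $m$ positive eigenvalues, and $C_j-G_1/K_1$ has at most $2m$ negative eigenvalues. Hence the map $x\mapsto G_1^{-1/2}x$ puts all covariances in $\mathcal C(K_1,2m,\kappa_1)$, with $\kappa_1=\mathrm{poly}(\kappa,\ell)$.

In these coordinates the precision of component $1$ has the form
$$P=I+A+WW^T,\qquad0\preceq A\preceq K_1I,\quad W\in\mathbb R^{d\times2m},\quad\|W\|^2\le\kappa_1.\tag{B.6}$$

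**Effect of an expert.** By Ostrowski's theorem on congruences, (2.2) multiplies each ordered eigenvalue of $P-I$ by a number in $[1/2,1]$. So the operation preserves $\mathcal C(K_1,2m,\kappa_1)$. It also preserves (B.6), with $W$ replaced by $T^{-1}W$.

Component $1$ has covariance at most $I$, so its samples are accepted with probability at least $2^{-1/2}$. After at most $N$ operations, its weight and the overall acceptance probability are both at least $\alpha2^{-N}$.

Let $N=\lceil c_2m^{3/2}\log\kappa_1\rceil$ for a large constant $c_2$. Choose $\ell_1=\mathrm{poly}(\ell)$ admissible for $\mathcal C(K_1,2m,\kappa_1)$ and the weight $\alpha2^{-N}$.

**Thin directions.** Put $W_0=W$. Suppose $\|W_r\|\ge\ell_1^2$, and let $v$ be a top left singular vector of $W_r$. The current variance of component $1$ along $v$ is at most
$$v^T(I+W_rW_r^T)^{-1}v\le\ell_1^{-4}.$$
Using fresh samples, Proposition 2 guesses $u_r$ with $(u_r\cdot v)^2\ge c/\sqrt{2m}$. Apply (2.2) with $u_r$, so that $W_{r+1}=T^{-1}W_r$.

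Since $T^{-2}=I-u_ru_r^T/2$, the matrix determinant lemma gives
$$\frac{\det(I+W_{r+1}^TW_{r+1})}{\det(I+W_r^TW_r)}=1-\tfrac12u_r^TW_r(I+W_r^TW_r)^{-1}W_r^Tu_r\le1-\tfrac14(u_r\cdot v)^2.$$
The determinant starts at no more than $(1+\kappa_1)^{2m}$ and is always at least $1$. So, if the guesses succeed, $\|W_r\|<\ell_1^2$ for some $r\le N$. We guess this $r$.

**Reconstruction.** Let $\Pi$ project onto the span of $u_0,\dots,u_{r-1}$. Each operation satisfies $(I-\Pi)T^{-1}=I-\Pi$. Therefore
$$\|(I-\Pi)W\|=\|(I-\Pi)W_r\|\le\ell_1^2.$$
The matrix $\Pi W$ lies in a ball of radius $\sqrt{2m\kappa_1}$ in a known space of dimension at most $2mN$. A $1$-net of this ball has size $\exp(\mathrm{poly}(\ell))$. We guess from it a matrix $\hat W$ with $\|\hat W-W\|\le\ell_1^2+1$.

By (A.4) and (B.6), $P\approx_{\mathrm{poly}(\ell)}I+\hat W\hat W^T$. Return $G=G_1^{1/2}(I+\hat W\hat W^T)^{-1}G_1^{1/2}$. ■

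## B.3 Proof of Theorem 4

□ Adding Gaussian noise and rescaling gives samples from the mixture with covariances
$$C_j(\sigma)=\frac{C_j+\sigma I}{1+\sigma}\in\mathcal C(K,m,\kappa).$$
Start at $\sigma=\kappa$, halve $\sigma$ until it is at most $1/\kappa$, and finish with $\sigma=0$. There are $O(\log\kappa)$ levels. Consecutive covariances agree within a factor $2$, and $C_j(\kappa)\approx_2I$.

Call $G\succ0$ *simple* if $G-I$ has rank at most $2m$. Put $\Lambda=\exp(c_3\ell^2)$, with $c_3$ a large constant. At each level we maintain at most $4/\alpha$ simple matrices, among which every heavy $j$ has one with $G\approx_\Lambda C_j(\sigma)$. The first list is $\{I\}$.

**Refinement.** Move to the next level, and put $\Lambda'=2\Lambda$. For each listed $G$, form
$$y=G^{-1/2}x+\xi/\sqrt{\Lambda'},\qquad\xi\sim N(0,I).$$
Accept $y$ with probability $\exp(-|y|^2/(2\Lambda'd))$ and return $y/\sqrt2$. This gives a centred Gaussian mixture. Each eigenvalue $\lambda$ of $G^{-1/2}C_j(\sigma)G^{-1/2}$ is replaced by
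$$\tfrac12\Big[(\lambda+1/\Lambda')^{-1}+1/(\Lambda'd)\Big]^{-1},$$
with the same eigenvector. Because $G$ is simple, all the new covariances lie in $\mathcal C(4K,3m,4\Lambda'd)$.

If $G\approx_{\Lambda'}C_j(\sigma)$, the eigenvalues of component $j$ change by a factor of at most $4$. By Jensen's inequality its acceptance probability is at least $1/e$. Apply Proposition 3 with the weight $\alpha/e$ and undo the whitening. This guesses $C_j(\sigma)$ within a factor $\Gamma_0=\mathrm{poly}(c_3\ell)$.

In the guessed matrix, replace by $1$ all eigenvalues except the $m$ largest and the $m$ smallest. For a successful guess, the replaced eigenvalues lie in $[1/(K\Gamma_0),\Gamma_0]$. The result is a simple matrix within a factor $\Gamma=K\Gamma_0^2$ of $C_j(\sigma)$.

After enough repetitions, every heavy $j$ has a simple candidate $G_j\approx_\Gamma C_j(\sigma)$.

**Pruning.** Say that $G$ *covers* $x$ if $x^TG^{-1}x\le4\Gamma d$. By Markov's inequality, $G_j$ covers a sample of component $j$ with probability at least $3/4$.

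Draw $n$ fresh samples. Take $n$ large enough that each heavy component supplies $n_j\ge\alpha n/2$ of them, and that all candidates' coverage frequencies within heavy components are accurate to $\alpha/100$.

Process the candidates in order of increasing determinant. Keep a candidate if it covers at least $\alpha n/4$ points that no previously kept candidate covers. At most $4/\alpha$ candidates are kept.

Suppose $G_j$ is not kept. Then earlier kept candidates cover at least $0.74n_j-\alpha n/4\ge0.24n_j$ points of component $j$. So some kept $G$ has $\det G\le\det G_j$ and covers component $j$ with probability at least $\alpha/20$.

Let $\lambda$ be the largest eigenvalue of $G^{-1}C_j(\sigma)$. Under component $j$ we have $x^TG^{-1}x\ge\lambda\zeta^2$ for a standard normal $\zeta$. Since $\Pr(|\zeta|\le w)\le w$,
$$\lambda\le\Lambda_0:=1600\,\Gamma d/\alpha^2.$$
Hence $G\succeq C_j(\sigma)/\Lambda_0$, and all eigenvalues of $G_j^{-1}G$ are at least $1/(\Gamma\Lambda_0)$. At most $4m$ of these eigenvalues differ from $1$, and their product is at most $1$. It follows that
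$$G\preceq\Gamma(\Gamma\Lambda_0)^{4m}\,C_j(\sigma).$$
The logarithm of this factor is $O(\ell^2+\ell\log c_3)$, which is at most $\log\Lambda$ for large $c_3$. So the kept list has the required property.

At $\sigma=0$, return the candidates before pruning. Reducing the failure probability of each level to a small multiple of $1/\log\kappa$ costs a factor $\mathrm{poly}(\log\kappa)$. ■

# Appendix C. Density Estimation

In Sections C.1–C.3 put $\alpha=\varepsilon/k$ and $\ell=\lceil\ell_0+K+m+\log(dk/\alpha)\rceil$. The components that are not heavy have total weight at most $\varepsilon$. These three sections prove Theorem 1.

## C.1 Refinement in Frobenius Norm

□ Apply Theorem 4, and for each listed $G$ whiten the data by $(\Gamma G)^{-1/2}$. For the right choice of $G$, a given heavy component then has covariance $C$ with $\Gamma^{-2}I\preceq C\preceq I$.

Put $t=4\ell$ and draw $n=2(dt)^{c_0t}/\alpha^2$ samples. Discard those with $|x|^2>de^\ell$. Let $S$ index the first $\alpha n/2$ samples from the given component. With probability at least $1-1/(100k)$:

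- these samples exist and none is discarded;
- the matrices $z_a=x_ax_a^T$, $a\in S$, satisfy (A.5) with $B=2t$, by Lemma A.1(b);
- their mean is within $1$ of $C$ in Frobenius norm.

Lemma A.2 therefore lists a matrix $\hat C$ with $\|\hat C-C\|_F=O(\ell)$. Project each listed matrix onto the convex set $\{\Gamma^{-2}I\preceq\hat C\preceq I\}$, which does not increase this distance.

Undo the whitening and collect all the results in $\mathcal G$. For each heavy $j$ there is now $G\in\mathcal G$ such that $\Sigma=G^{-1/2}C_jG^{-1/2}$ satisfies
$$\Sigma\approx_{\Gamma^2}I,\qquad\|\Sigma-I\|_F=O(\Gamma^2\ell).\tag{C.1}$$
■

## C.2 Polynomial Correction

□ Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma$, and put $r_a=(\lambda_a-1)/(\lambda_a+1)$. The function
$$f=\sqrt{N(0,\Sigma)/N(0,I)}$$
has unit norm in $L^2(N(0,I))$. In the eigenbasis it is a product whose $a$-th factor is proportional to
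$$\frac{N(0,1+r_a)}{N(0,1)}=\sum_{q\ge0}\frac{r_a^q}{2^qq!}\,\mathrm{He}_{2q}.$$
If $f_{2q}$ denotes the Hermite component of $f$ of degree $2q$, it follows that
$$\sum_q\|f_{2q}\|_{L^2}^2\,w^q=\prod_a\Big(\frac{1-r_a^2}{1-r_a^2w}\Big)^{1/2}.$$

By (C.1), $1-r_a^2\ge\Gamma^{-2}$. At $w=1+1/(2\Gamma^2)$, the $a$-th factor on the right is at most $(1-r_a^2/2)^{-1/2}\le e^{r_a^2/2}$. Hence
$$\sum_{q>D}\|f_{2q}\|_{L^2}^2\le w^{-D}\exp\big(\|\Sigma-I\|_F^2/2\big)\le\varepsilon^2$$
for a known $D=\mathrm{poly}(\ell)$.

Let $\tilde f$ be the normalized truncation of $f$ to degree $2D$. By Cauchy–Schwarz,
$$d_{TV}\big(N(0,\Sigma),\tilde f^2N(0,I)\big)\le\tfrac12\|f-\tilde f\|_{L^2}\|f+\tilde f\|_{L^2}=\sqrt{1-\langle f,\tilde f\rangle^2}\le\varepsilon.$$
Mixing these approximations over the heavy components shows that family (3.1), with degree $2D$, contains a density within $2\varepsilon$ of $p$. ■

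## C.3 Maximizing the Likelihood

□ Regard $X$ as a block-diagonal matrix of size $M$, and restrict (3.1) to $X\succeq(\varepsilon/M)I$. Mixing the approximation above with $I/M$ gives a feasible $X_*$ whose density $q_*$ satisfies $d_{TV}(p,q_*)\le3\varepsilon$.

Write $q_X(x)=c(x)\langle X,Y(x)\rangle$, where $Y(x)\succeq0$ has unit trace and $c(x)$ does not depend on $X$. The function
$$\mathcal L(X)=\mathbb E_p\log\langle X,Y(x)\rangle$$
is concave on a set of diameter at most $\sqrt2$. Its stochastic gradients have Frobenius norm at most $M/\varepsilon$. After $O(M^2/\varepsilon^4)$ steps, averaged projected stochastic gradient ascent returns $\hat X$ with $\mathcal L(\hat X)\ge\max\mathcal L-\varepsilon$, with probability at least $0.99$.

Put $\hat p=q_{\hat X}$, and compare $\hat X$ with $(\hat X+X_*)/2$. Since $\log w\ge1-1/w$,
$$\varepsilon\ge\mathbb E_p\log\frac{\hat p+q_*}{2\hat p}\ge\mathbb E_p\frac{q_*-\hat p}{q_*+\hat p}\ge\mathbb E_{q_*}\frac{q_*-\hat p}{q_*+\hat p}-6\varepsilon.$$
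The last expectation equals $\frac12\int(q_*-\hat p)^2/(q_*+\hat p)$, which is at least $d_{TV}(q_*,\hat p)^2$. Thus
$$d_{TV}(p,\hat p)\le3\varepsilon+\sqrt{7\varepsilon}.$$
Running the algorithm with $\varepsilon^2/36$ in place of $\varepsilon$ gives the required accuracy. All list sizes, sample sizes and program dimensions are at most $\exp(\mathrm{poly}(\ell))\,\mathrm{poly}(\log\kappa)$. This proves Theorem 1. ■

## C.4 Proof of Corollary 5

□ The covariance of $(x,y)$ under component $j$ has $\Sigma_j$ as a principal submatrix. By interlacing, it has at most one eigenvalue above $1$ and at most one below $1/K$. Its inverse is
$$\operatorname{diag}(\Sigma_j^{-1},0)+\sigma_j^{-2}(-\theta_j,1)(-\theta_j,1)^T,$$
so in (a) we may take $\kappa=\mathrm{poly}(K,R)$. Part (a) is then Theorem 1 with $m=1$.

For (b), note that $k\le1/\alpha$. Add noise of standard deviation $\sigma=\alpha\delta/(8\Gamma\sqrt K)$ to $y$ and apply Theorem 4. This choice is possible because $\Gamma$ does not depend on $\kappa$.

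For each listed $G$, let $\hat\theta$ minimize $(-\theta,1)^TG(-\theta,1)$ over $\theta$. If $G$ is within a factor $\Gamma$ of the covariance of component $j$, then
$$(\hat\theta-\theta_j)^T\Sigma_j(\hat\theta-\theta_j)+\sigma^2\le\Gamma^2\sigma^2.$$
Such a candidate is within $\delta$ of $\theta_j$. On the original data it satisfies $|y-\hat\theta\cdot x|\le2\Gamma\sigma$ with probability at least $3\alpha/4$.

Estimate this probability to within $\alpha/4$ for every candidate, and keep those whose estimate is at least $\alpha/2$. The good candidates are kept. For any kept candidate, the event has probability at least $\alpha/4$ under some component $j$. Its residual under that component therefore has standard deviation at most $8\Gamma\sigma/\alpha$, which gives $|\hat\theta-\theta_j|\le\delta$. ■
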